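\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tmax}{\mathbin{\widehat\otimes}}
\newcommand{\Sn}{\mathfrak S}
\newcommand{\Sch}{\mathbb S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ec}{\mathcal E}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\T}{\mathsf T}
\newcommand{\Hc}[1]{$(\mathrm H_{#1})$}
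\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{frontmatter}
\title{Permutation identities of pair-exchangeable sequences, with applications to the polarization hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Permuting the copies of one party in an exchangeable sequence of bipartite states generates a representation of the symmetric group. An example of Zeiss shows that an irreducible constituent can be missing although the sequence is not a mixture of product states. We determine all possible sets of constituents, for every number of copies and every rank. The only unavoidable Young diagrams are those whose rows below the first have even length. As the first row grows, a diagram with one odd lower row can be missing at most once, whereas a diagram with several can be missing at any finite set of orders. We deduce which permutations force bicompatibility, and we characterize the finite-order constraints under which the polarization hierarchy converges.
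\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Let $K_A$ and $K_B$ be compact convex sets, and for each $n\ge1$ let $x_n$ be a state of $n$ copies of both. We call $(x_n)$ \emph{pair-exchangeable} if each $x_n$ is the marginal of $x_{n+1}$ and is invariant under permutations of the pairs $A_iB_i$. Such a sequence has a unique de Finetti representation
\begin{equation}\label{eq:definetti}
x_n=\int\rho^{\otimes n}\,d\nu(\rho),
\end{equation}
where $\nu$ is a probability measure on bipartite states. Its \emph{rank} is the largest rank of a tensor $\rho\in\supp\nu$. The sequence is \emph{bicompatible} if every $x_n$ is also invariant under the maps $S^B_\tau$, $\tau\in\Sn_n$, which permute the $B$-copies alone. By \cite[Lem.~2]{PLG}, this happens exactly when the rank is one, that is, when $\nu$ is supported on product states. The polarization hierarchy of~\cite{PLG} uses this fact to approximate
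\begin{equation}\label{eq:problem}
p^*=\inf\{p(a,b):a\in K_A,\ b\in K_B,\ f(a,b)=0\}
\end{equation}
for maps $p$ and $f$ that are affine in each argument.

In his correction of the convergence proof, Zeiss \cite[Ex.~5.3]{Zeiss} constructs a sequence of rank two for which $x_2$ is nevertheless invariant under the exchange of the $B$-copies. His example suggests a general question. The span of the tensors $S^B_\tau x_n$ is a representation of $\Sn_n$. Let $\Sigma_n$ be the set of Young diagrams of its irreducible constituents, and call the other diagrams with $n$ boxes \emph{missing}. Bicompatibility means that $\Sigma_n=\{(n)\}$ for all $n$, and the example says that $(1,1)$ can be missing at rank two. \emph{Which diagrams can be missing from a sequence of a given rank?} Equivalently, which identities
\begin{equation}\label{eq:identity}
\sum_{\tau\in\Sn_n}c_\tau S^B_\tau x_n=0
\end{equation}
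can such a sequence satisfy?

Write a diagram as $(m,\eta)$, where $m$ is the length of the first row and the \emph{tail} $\eta$ consists of the other rows. Call $\eta$ \emph{even} if all its rows have even length; the empty tail is even. The answer is governed by the odd rows of the tail:
\begin{itemize}
\item A set of diagrams with $n$ boxes and at most $r$ rows equals $\Sigma_n$ for some sequence of rank $r$ if and only if it contains all such diagrams with even tail (Thm.~\ref{thm:one}). This determines the ranks allowed by every identity~\eqref{eq:identity} (Cor.~\ref{cor:identity}).
\item Fix a tail $\eta$ with fewer than $r$ rows. If it has exactly one odd row, a sequence of rank $r$ misses $(m,\eta)$ for at most one $m>\eta_1$. If it has two or more, any finite set of values $m$ can be missed simultaneously (Thm.~\ref{thm:many}).
\item The equation $S^B_\tau x_n=x_n$ with $\tau\ne1$ forces bicompatibility unless $n\le3$, or $n=4$ and $\tau$ is a double transposition. These are true exceptions (Cor.~\ref{cor:identity}). Prop.~\ref{prop:several} gives the criterion for any number of parties.
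\item In the polarization hierarchy, independent symmetry is needed on exactly four copies. Imposing the polarization constraint on four copies also restores convergence under the original hypothesis of~\cite{PLG}, whereas on three copies the stronger hypothesis of~\cite{Zeiss} remains necessary (Thm.~\ref{thm:hierarchy}).
\end{itemize}

Other properties of exchangeable sequences are known to be decided by a few copies. Vandermeulen and Scott~\cite{VS} show that four samples determine a finite mixture with linearly independent components. Newman~\cite{Newman} shows that spherical symmetry of three coordinates, but not of two, extends to the whole sequence. That four copies can enforce a quadratic condition is the familiar squaring argument of~\cite{NW,LGG,PLG}; our contribution is the full classification, including the negative cases.

Even diagrams are classical in the study of orthogonally invariant random matrices \cite[Ch.~VII]{Macdonald}, \cite{SK}. Here no invariance of $\nu$ is assumed. We use instead the principle that an invariant convex cone contains a highest weight vector, which goes back to Kostant and Vinberg~\cite{Vinberg}, and combine it with the Gelfand--Tsetlin formulas.

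\section{Preliminaries}\label{sec:prelim}
We work in finite dimension over $\R$ and follow the conventions of~\cite{PLG,Zeiss}. A state space $K$ is a nonempty compact convex set, embedded by evaluation in the dual of the space $A(K)$ of affine functions. The constant function $1$ is the unit effect $\one$. Put $E_A=A(K_A)^*$, $E_B=A(K_B)^*$ and $E=E_A\otimes E_B$. Maps that are affine in each argument are regarded as linear maps on $E$.

States of several systems belong to the maximal tensor product $\tmax$: they are the normalized tensors that are nonnegative on products of nonnegative affine functions. Marginals are formed by applying unit effects, and we suppress reorderings of tensor factors. For $\rho\in K_A\tmax K_B$, let $\pi(\rho)$ be the product of its two marginals. Convex combinations of product states are called separable. For the representation~\eqref{eq:definetti}, with $\nu$ a Borel probability measure on $K_A\tmax K_B$, see~\cite{BL} and \cite[Eq.~(9)]{PLG}. The possible ranks are
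\[
1\le r\le r_{\max}:=1+\min\{\dim K_A,\dim K_B\}.
\]

\paragraph{Schur--Weyl duality}
Let $[\lambda]$ be the irreducible representation of $\Sn_n$ and $\Sch_\lambda$ the Schur functor of a diagram $\lambda$ with $n$ boxes. Viewing $\rho$ as a map $E_B^*\to E_A$, we have
\[
x_n=\bigoplus_\lambda\Bigl(\int\Sch_\lambda(\rho)\,d\nu(\rho)\Bigr)\otimes\id_{[\lambda]},
\]
and $S^B_\tau$ acts by composition on the factors $[\lambda]$. Therefore
\begin{equation}\label{eq:missing}
\lambda\text{ is missing}\quad\Longleftrightarrow\quad\int\Sch_\lambda(\rho)\,d\nu(\rho)=0,
\end{equation}
and~\eqref{eq:identity} holds if and only if $c=\sum_\tau c_\tau\tau$ annihilates $[\lambda]$ for all $\lambda\in\Sigma_n$. In particular, the permutations $\tau$ with $S^B_\tau x_n=x_n$ form a normal subgroup of $\Sn_n$.

For a $d\times d$ matrix $X$ with leading principal minors $\delta_1(X),\dots,\delta_d(X)$ and a diagram $\mu$ with at most $d$ rows, put
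\[
\Delta_\mu(X)=\prod_{j=1}^d\delta_j(X)^{\mu_j-\mu_{j+1}},\qquad\mu_{d+1}=0.
\]
We use the following standard facts~\cite{DEP}. The entries of $\Sch_\mu(X)$ span an absolutely irreducible $\GL_d\times\GL_d$-module of forms of degree $|\mu|$, isomorphic to $\Sch_\mu(\R^d)\otimes\Sch_\mu(\R^d)$ and containing $\Delta_\mu$. These modules are pairwise inequivalent, hence linearly independent. Finally, $\Sch_\mu(X)=0$ if $\mu$ has more than $\rank X$ rows.

\paragraph{The hierarchies}
Let $f$ take values in a Euclidean space $V$ of dimension $D\ge1$, and let $\Pi:V\otimes V\to W$ be linear. Condition \Hc{j} requires that $\Pi(\sum_{i=1}^jv_i\otimes v_i)=0$ only if all $v_i$ vanish. The hypothesis of~\cite{PLG} is \Hc{2}. The corrected hypothesis \Hc{D} holds if and only if $\ker\Pi$ contains no nonzero positive semidefinite tensor \cite[Prop.~4.1]{Zeiss}.

Fix $k,l\ge2$ and $\tau\in\Sn_k\setminus\{1\}$. For $N\ge\max\{k,l\}$, let $\omega_N$ be the infimum of $p(x_1)$ over the states $x_N$ that are invariant under permutations of the pairs and whose marginals satisfy
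\begin{gather}
S^B_\tau x_k=x_k,\label{eq:sym}\\
\bigl(\Pi(f\otimes f)\otimes\id_E^{\otimes(l-2)}\bigr)x_l=0.\label{eq:pol}
\end{gather}
With $\inf\varnothing=+\infty$, marginalization and product sequences give $\omega_N\le\omega_{N+1}\le p^*$. We call the hierarchy \emph{complete} if $\omega_N\to p^*$ for all $K_A,K_B,p$ and all $V$-valued $f$, including infeasible problems. The hierarchy of \cite[Eq.~(28)]{PLG} has $l=2$ and imposes independent symmetry on all $N$ copies.

Most of our measures will be constructed by the following form of convex duality.

\begin{lemma}\label{lem:dual}
Let $\mathcal P$ be a finite-dimensional space of real functions on a nonempty set $U$, and suppose that $0$ is its only nonnegative element. Then every $\varphi\in\mathcal P^*$ is integration against a nonzero, finitely supported, positive measure on $U$.
\end{lemma}

\begin{proof}
The convex cone generated by the point evaluations has dual cone $\{0\}$. It is therefore dense in $\mathcal P^*$ and, being convex, equal to $\mathcal P^*$. To obtain a nonzero measure, apply this to the difference of $\varphi$ and one evaluation.
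\end{proof}

\section{Three copies are insufficient}\label{sec:counter}
The two-copy state of \cite[Ex.~5.3]{Zeiss} has no independently symmetric extension to three copies \cite[Sec.~6.2]{Zeiss}. One might therefore hope that a third copy is enough. The first example shows that it is not, for any pair of state spaces of positive dimension.

\begin{example}[A wrong optimal value]\label{ex:value}
Let $\frac25\le u<1$ and $s=(1+8u)/(8+u)$, so that $\frac12\le s<1$. Take
\[
K_A=K_B=[-s,8],\qquad f(a,b)=ab-1,\qquad p(a,b)=a+b.
\]
Since $s<1$, feasible pairs have $a,b>0$, and $p^*=2$. A normalized tensor with $f(\rho)=0$ is a matrix $\rho=\left(\begin{smallmatrix}1&\alpha\\ \beta&1\end{smallmatrix}\right)$, whose entries are its values on $ab,a,b,1$. It is a state if and only if the four numbers
\[
1+s(\alpha+\beta)+s^2,\quad 65-8(\alpha+\beta),\quad 8\alpha-s\beta+8s-1,\quad 8\beta-s\alpha+8s-1
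\]
are nonnegative. This holds for each of the following atoms:
\[
\begin{array}{ccccc}
\toprule
(\alpha,\beta)&(-u,-u)&(2,2)&(0,6)&(6,0)\\ \midrule
\text{weight }w&1/(1-u^2)&(3+u)/3&(2+u)/2&(2+u)/2\\
w\det\rho&1&-(3+u)&(2+u)/2&(2+u)/2\\ \bottomrule
\end{array}
\]
Let $\nu$ be the normalized measure with these weights. The last row gives $\int(\det\rho)\,\rho\,d\nu=0$. Every entry of $(\id-S^B_{(12)})\rho^{\otimes3}$ is either zero or $\pm\det\rho$ times an entry of $\rho$. Thus $x_3$ is invariant under $S^B_{(12)}$ and hence, by normality, under all independent permutations.

Moreover, $f(\rho)=0$ on $\supp\nu$, so~\eqref{eq:pol} holds for all $\Pi$ and $l$. As $u\to1$, the mass of the first atom tends to one, and $p(x_1)\to-2$. For $u$ near $1$ we therefore have $p(x_1)<p^*$.

Any state space of positive dimension admits an affine map onto $[-s,8]$ with an affine right inverse. Pulling back $f$ and $p$ and pushing forward $\nu$ transfers the example to such spaces.
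\end{example}

Three copies can also fail to detect infeasibility. The next two examples use the same family of problems. Let $q\ge2$, $t_i=i/q$ and $a(t)=(1-t,t)$. Write $b\in\R^{2q}$ in blocks $b_i=(y_i,z_i)$, and define a linear map $f:\R^2\otimes\R^{2q}\to\R^q$ by
\begin{equation}\label{eq:intervals}
f_i\bigl(a(t)\otimes b\bigr)=y_i(t-t_{i-1})+z_i(t_i-t)\qquad(1\le i\le q).
\end{equation}
Let $K_A=\{a(t):0\le t\le1\}$, and let $K_B$ be the simplex of probability vectors with all entries at least $\varepsilon$, where $0<\varepsilon<1/(2q)$. Since $f_i>0$ for $t\in[t_{i-1},t_i]$, the problem is infeasible for every such $\varepsilon$.

We have $\ker f=\bigoplus_iL_i$, where $L_i$ is a three-dimensional subspace of the $i$-th $2\times2$ block. Let $\mathcal Z_j$ be the set of tensors $a(t)\otimes b$ such that $t_{j-1}<t<t_j$, $b_j=0$, and $b_i$ is a positive multiple of $(|t-t_i|,|t-t_{i-1}|)$ for $i\ne j$. Then $\mathcal Z_j\subset\ker f$. The entries of $a(t)\otimes(t-t_i,t-t_{i-1})$ span the polynomials of degree at most two in $t$, so
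\begin{equation}\label{eq:span}
\operatorname{span}\mathcal Z_j=\bigoplus_{i\ne j}L_i.
\end{equation}

\begin{example}[Symmetry on three copies]\label{ex:infeasible}
Take $q=4$. Let $U_i$ be the set of matrices in $L_i$ with positive entries, and $U=U_1\times\dots\times U_4$. Let $\mathcal P$ consist of the restrictions to $U$ of the cubic forms that vanish on all tensors of rank one. As $U$ is nonempty and open in $\ker f$, we may regard them as forms on $\ker f$.

Suppose that $0\ne F\in\mathcal P$ is nonnegative on $U$. Scale one block by $\theta>0$. The leading coefficient in $\theta$ is again a nonzero nonnegative element of $\mathcal P$. Repeating this, we may assume that $F$ is homogeneous in each of the four blocks. Being cubic, it is then independent of some block $j$. Thus $F$ is nonnegative on the open convex subset $\prod_{i\ne j}U_i$ of $\bigoplus_{i\ne j}L_i$ and vanishes on its subset $\mathcal Z_j$. Its zero set there is convex, because a univariate cubic with two double zeros vanishes identically. By~\eqref{eq:span}, this convex cone has interior points, so $F=0$, a contradiction.

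Lem.~\ref{lem:dual} now gives a nonzero finitely supported measure on $U$ that annihilates $\mathcal P$. By homogeneity we can normalize its atoms and then its mass. For small $\varepsilon$ the atoms lie in $K_A\tmax K_B$. The entries of $(\id-S^B_\tau)\rho^{\otimes3}$ belong to $\mathcal P$. Hence $x_3$ is invariant under all independent permutations, and $f(\rho)=0$ at every atom, although the problem is infeasible.
\end{example}

\begin{example}[Polarization on three copies]\label{ex:polar}
Let $q\ge2$ be arbitrary. Let $U$ be the set of tensors $a(t)\otimes b$ with $0\le t\le1$ and $b$ entrywise positive. Let $\mathcal P$ consist of the functions
\[
F(\rho)=\langle f(\rho),G(\rho)f(\rho)\rangle,
\]
where $G$ is a linear map into the traceless symmetric $q\times q$ matrices.

Suppose that $F\ge0$ on $U$. Fix $a(t)\otimes b\in\mathcal Z_j$ and $w\in\R^q$ with $w_j>0$. By~\eqref{eq:intervals} there is $b'$, with $b'_j$ entrywise positive, such that $f(a(t)\otimes b')=w$. For small $\theta>0$,
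\begin{equation}\label{eq:halfspace}
\rho_\theta=a(t)\otimes(b+\theta b')\in U,\qquad f(\rho_\theta)=\theta w.
\end{equation}
Letting $\theta\to0$ in $\theta^{-2}F(\rho_\theta)\ge0$ shows that the quadratic form $G(a(t)\otimes b)$ is nonnegative on a half-space. It is thus positive semidefinite and, being traceless, zero. By~\eqref{eq:span}, $G$ vanishes on $\ker f$. Therefore $F=Q\circ f$ for a cubic form $Q$. By~\eqref{eq:halfspace}, $Q(w)\ge0$ whenever $w$ has a positive entry. On the open set $w_1>0>w_2$ this applies to both $w$ and $-w$, so $Q=0$ and $F=0$.

Apply Lem.~\ref{lem:dual} and normalize as before. For small $\varepsilon$ we obtain a probability measure $\nu$ on product states, and hence a bicompatible sequence, with
\[
(f\otimes f\otimes\id_E)x_3=\int f(\rho)\otimes f(\rho)\otimes\rho\,d\nu(\rho)\in I_q\otimes E.
\]
\end{example}

\section{The parity condition}\label{sec:condition}
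To decide which diagrams can be missing, we pass to a model that does not involve the shapes of the state spaces. For $d\ge1$, let $\Ac_d$ be the affine space of $(d+1)\times(d+1)$ matrices with last diagonal entry $1$. Its elements are uniquely of the form
\begin{equation}\label{eq:normal}
\rho(\alpha,\beta,C)=\begin{pmatrix}C+\alpha\beta^\T&\alpha\\ \beta^\T&1\end{pmatrix}
=\begin{pmatrix}I&\alpha\\0&1\end{pmatrix}\begin{pmatrix}C&0\\0&1\end{pmatrix}\begin{pmatrix}I&0\\ \beta^\T&1\end{pmatrix}
\end{equation}
with $\alpha,\beta\in\R^d$ and $C\in\R^{d\times d}$. One may think of $\alpha,\beta$ as marginals and of $C$ as a covariance matrix.

For a diagram $\lambda$ with at most $d+1$ rows, let $\Ec_\lambda$ be the span of the entries of $\Sch_\lambda(\rho)$, as polynomials on $\Ac_d$. For a finite set $\Lambda$ of such diagrams, possibly of different sizes, put $\Ec_\Lambda=\sum_{\lambda\in\Lambda}\Ec_\lambda$. These spaces are invariant under the substitutions
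\begin{equation}\label{eq:group}
(\alpha,\beta,C)\longmapsto(g\alpha+u,\ h\beta+v,\ gCh^\T)\qquad(g,h\in\GL_d,\ u,v\in\R^d),
\end{equation}
which multiply $\rho$ by fixed matrices on both sides. If the last index is moved to the front, the leading principal minors of $\rho$ become $1,\delta_1(C),\dots,\delta_d(C)$. Hence
\begin{equation}\label{eq:tail}
\Delta_\eta(C)\in\Ec_{(m,\eta)}\qquad(m\ge\eta_1).
\end{equation}

The following lemma transfers measures between state spaces and this model.

\begin{lemma}\label{lem:transfer}
Let $2\le d+1\le r_{\max}$.
\begin{enumerate}
\item[\upshape(a)] If a sequence of rank $d+1$ misses all $\lambda\in\Lambda$, then $\Ec_\Lambda$ is annihilated by a probability measure on $\Ac_d$ whose support is compact and contains an invertible matrix.
\item[\upshape(b)] Every compactly supported probability measure $\nu$ on $\Ac_d$ is carried to a measure on separable states by a tensor product of injective linear maps. This preserves ranks, and the resulting sequence misses $\lambda$ if and only if $\nu$ annihilates $\Ec_\lambda$.
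\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $\rho_0$ of rank $d+1$ in the support of the de Finetti measure. Then $\rho_0-\pi(\rho_0)$ has rank at least $d$, so there are affine functions $g_i,h_j$, $1\le i,j\le d$, for which the matrix $\bigl((g_i\otimes h_j)(\rho_0-\pi(\rho_0))\bigr)_{ij}$ is the identity. The map $(g_1,\dots,g_d,\one)\otimes(h_1,\dots,h_d,\one)$ sends states into $\Ac_d$ and sends $\rho_0$ to a matrix with $C=I$. By~\eqref{eq:missing} and functoriality, the image measure annihilates $\Ec_\Lambda$.

(b) The matrix $\rho(\alpha,\beta,C)$ is the average of the $2d$ matrices of rank one
\[
\rho\bigl(\alpha\pm\sqrt d\,Ce_i,\ \beta\pm\sqrt d\,e_i,\ 0\bigr)\qquad(1\le i\le d),
\]
with equal signs. The vectors appearing here are bounded on $\supp\nu$. Injective affine maps of $\R^d$ therefore take them into $K_A$ and $K_B$, respectively. Extend these maps to injective linear maps on $\R^{d+1}$. The last assertion holds because Schur functors preserve injectivity.
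\end{proof}

The next proposition reduces the existence of a measure to a linear condition involving only even diagrams.

\begin{proposition}\label{prop:equiv}
For a finite set $\Lambda$ of diagrams with at most $d+1$ rows, the following are equivalent:
\begin{enumerate}
\item[\upshape(i)] $\Ec_\Lambda$ is annihilated by a probability measure on $\Ac_d$ whose support is compact and contains an invertible matrix;
\item[\upshape(ii)] $\Delta_\mu(C)\notin\Ec_\Lambda$ for every even $\mu$ with at most $d$ rows;
\item[\upshape(iii)] $\Ec_\Lambda$ contains no nonzero polynomial that is nonnegative on $\Ac_d$;
\item[\upshape(iv)] every linear functional on $\Ec_\Lambda$ is integration against a nonzero positive measure supported on finitely many invertible matrices.
\end{enumerate}
\end{proposition}

\begin{proof}
(i)$\Rightarrow$(ii): By~\eqref{eq:group} we may assume that the support contains a point with $C=I$. For even $\mu$, the polynomial $\Delta_\mu$ is a square and $\Delta_\mu(I)=1$, so its integral is positive.

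\smallskip\noindent
(ii)$\Rightarrow$(iii): Assign weight $i$ to $\alpha_i$ and $\beta_i$, and weight $i+j$ to $C_{ij}$. If (iii) fails, choose a nonzero nonnegative $F\in\Ec_\Lambda$ of least weighted degree. We use one observation repeatedly. If we apply to $F$ a substitution~\eqref{eq:group} that depends polynomially on $\theta>0$, then the leading coefficient in $\theta$ is again a nonzero nonnegative element of $\Ec_\Lambda$. Indeed, it is a limit of nonnegative elements of this finite-dimensional space.

First scale $\alpha_i$ together with the $i$-th row of $C$, successively for $i=1,\dots,d$. Taking leading coefficients only deletes monomials. We may therefore assume that $F$ is homogeneous, of some degree $\mu_i$, under the $i$-th scaling.

Next consider a translation of one coordinate of $\alpha$ or $\beta$ by $\theta$, or a substitution in which $g$ or $h$ equals $I+\theta e_ie_j^\T$ with $j<i$. The coefficient of each positive power of $\theta$ has smaller weighted degree than $F$. By minimality, all these coefficients vanish. Thus $F$ depends only on $C$, and $F(gCh^\T)=F(C)$ for lower unitriangular $g$ and $h$.

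Homogeneity gives $F(\diag(s_1,\dots,s_d))=\gamma\prod_is_i^{\mu_i}$ for a constant $\gamma$. If all $\delta_i=\delta_i(C)$ are nonzero, Gaussian elimination writes
\[
C=g\,\diag(\delta_1,\delta_2/\delta_1,\dots,\delta_d/\delta_{d-1})\,h^\T
\]
with $g,h$ lower unitriangular. Hence $F=\gamma\prod_i\delta_i^{\mu_i-\mu_{i+1}}$ on a dense set, where $\mu_{d+1}=0$, and $\gamma\ne0$. The $\delta_i$ are irreducible polynomials of different degrees, so the exponents are nonnegative and $\mu$ is a diagram. Nonnegativity on diagonal matrices makes every $\mu_i$ even. Thus $F=\gamma\Delta_\mu$ violates (ii).

\smallskip\noindent
(iii)$\Rightarrow$(iv): The invertible matrices are dense in $\Ac_d$, so Lem.~\ref{lem:dual} applies to this set.

\smallskip\noindent
(iv)$\Rightarrow$(i): Represent the zero functional and normalize.
\end{proof}

To test (ii) when the diagrams have different sizes, we need to know how $\Ec_{(m,\eta)}$ depends on $m$. Write $\mu\prec\lambda$ if $\lambda_j\ge\mu_j\ge\lambda_{j+1}$ for $1\le j\le d$. On restriction to $\GL_d$, the module $\Sch_\lambda(\R^{d+1})$ is the sum of the modules $\Sch_\mu(\R^d)$ with $\mu\prec\lambda$. We use its orthonormal Gelfand--Tsetlin basis $|\mu,P\rangle$, where $P$ is a pattern with top row $\kappa=(\kappa_1,\dots,\kappa_{d-1})\prec\mu$. In this basis,
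\[
\Sch_\lambda(g^\T)=\Sch_\lambda(g)^\T,\qquad\Sch_\lambda(\diag(C,1))=\bigoplus_{\mu\prec\lambda}\Sch_\mu(C).
\]
Let $Y_i$ denote the action of the matrix unit $e_{d+1}e_i^\T$ of the Lie algebra, and put $c_j=\mu_j-j$. The Gelfand--Tsetlin formulas~\cite{GT,Molev} state that
\[
Y_d|\mu,P\rangle=\sum_{j:\ \kappa\prec\mu-e_j\prec\lambda}b_j\,|\mu-e_j,P\rangle,
\]
where $b_j>0$ and
\begin{equation}\label{eq:GT}
b_j^2=\left|\frac{\prod_{i=1}^{d+1}(\lambda_i-i+1-c_j)\,\prod_{i=1}^{d-1}(\kappa_i-i-c_j)}{\prod_{i\le d,\ i\ne j}(c_i-c_j)(c_i-c_j+1)}\right|.
\end{equation}

\begin{proposition}\label{prop:block}
Let $\mu\prec(m,\eta)$, and let $\Phi_{m,\mu}$ be the diagonal block of $\Sch_{(m,\eta)}(\rho(\alpha,\beta,C))$ belonging to $\Sch_\mu(\R^d)$. Then
\begin{equation}\label{eq:block}
\Phi_{m,\mu}=\Sch_\mu(C)+\sum_{j:\ \mu_j>\eta_j}(m-c_j)\,Z_j(\alpha)^\T\,\Sch_{\mu-e_j}(C)\,Z_j(\beta)+R.
\end{equation}
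Here $Z_j(\alpha):\Sch_\mu(\R^d)\to\Sch_{\mu-e_j}(\R^d)$ is linear in $\alpha$, not identically zero, and independent of $m$. The remainder $R$ is a sum of terms of bidegree $(s,s)$ in $(\alpha,\beta)$ with $2\le s\le|\mu|-|\eta|$.
\end{proposition}

\begin{proof}
The condition $\mu-e_j\prec(m,\eta)$ is equivalent to $\mu_j>\eta_j$. The only factor of~\eqref{eq:GT} that involves $m=\lambda_1$ is $m-c_j>0$. For $i<d$, the operator $Y_i$ is the commutator of $Y_d$ with the action of $e_de_i^\T$, whose diagonal blocks do not depend on $m$. Hence $Y(\alpha)=\sum_i\alpha_iY_i$ acts on $\Sch_\mu(\R^d)$ as
\[
\sum_{j:\ \mu_j>\eta_j}\sqrt{m-c_j}\;Z_j(\alpha)
\]
with $Z_j$ independent of $m$. If $\mu_j>\eta_j$, then $\mu_j>\mu_{j+1}$, so $\kappa=(\mu_2,\dots,\mu_d)$ interlaces both $\mu$ and $\mu-e_j$. Therefore $Z_j(e_d)\ne0$.

By~\eqref{eq:normal},
\[
\Sch_{(m,\eta)}(\rho)=\bigl(e^{Y(\alpha)}\bigr)^\T\Bigl(\bigoplus_{\mu'\prec(m,\eta)}\Sch_{\mu'}(C)\Bigr)e^{Y(\beta)}.
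\]
Each factor $Y$ removes one box, and every $\mu'$ contains $\eta$. Expanding the exponentials gives~\eqref{eq:block}.
\end{proof}

\section{The classification theorems}\label{sec:theorems}
We first describe the possible sets of constituents for a fixed number of copies.

\begin{theorem}\label{thm:one}
Let $n\ge1$ and $1\le r\le r_{\max}$. A set $\Sigma$ of diagrams with $n$ boxes equals $\Sigma_n$ for some pair-exchangeable sequence of rank $r$ if and only if
\begin{enumerate}
\item[\upshape(a)] every member of $\Sigma$ has at most $r$ rows, and
\item[\upshape(b)] $\Sigma$ contains every diagram with $n$ boxes, at most $r$ rows and even tail.
\end{enumerate}
The de Finetti measure can then be chosen with finite support consisting of separable states.
\end{theorem}

\begin{proof}
For $r=1$ both sides say that $\Sigma=\{(n)\}$. Let $d=r-1\ge1$. Condition (a) is necessary by~\eqref{eq:missing}. If $\lambda$ has even tail and at most $r$ rows, then $\Lambda=\{\lambda\}$ violates Prop.~\ref{prop:equiv}(ii) by~\eqref{eq:tail}. By Lem.~\ref{lem:transfer}(a), $\lambda$ cannot be missing. Thus (b) is necessary.

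For the converse, let $\Lambda$ be the set of all diagrams with $n$ boxes and at most $r$ rows whose tail is not even. A form of degree $n$ is determined by its restriction to $\Ac_d$. Hence the spaces $\Ec_\lambda$ with $|\lambda|=n$ and at most $r$ rows are nonzero and linearly independent.

Suppose that $\Delta_\mu(C)\in\Ec_\Lambda$ with $\mu$ even. In terms of the entries of $\rho\in\Ac_d$, the minor $\delta_j(C)$ has degree $j+1$. Thus $\Delta_\mu(C)$ has degree
\[
\sum_{j=1}^d(j+1)(\mu_j-\mu_{j+1})=|\mu|+\mu_1.
\]
This is at most $n$, so $\lambda=(n-|\mu|,\mu)$ is a diagram. Its tail is even, so $\lambda\notin\Lambda$. But $\Delta_\mu(C)\in\Ec_\lambda$ by~\eqref{eq:tail}, which contradicts linear independence.

Prop.~\ref{prop:equiv}(iv) therefore applies. Choose a functional on $\Ec_\Lambda$ that vanishes on $\Ec_\lambda$ for $\lambda\in\Lambda\setminus\Sigma$ and on no other summand. Represent it by a measure on finitely many invertible matrices, normalize, and apply Lem.~\ref{lem:transfer}(b). The resulting sequence has rank $r$ and satisfies $\Sigma_n\cap\Lambda=\Sigma\cap\Lambda$. Outside $\Lambda$ the two sets agree because both satisfy (a) and (b).
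\end{proof}

At a single order, all diagrams whose tail is not even thus behave alike. They separate into two classes when different orders are compared.

\begin{theorem}\label{thm:many}
Let $2\le r\le r_{\max}$, and let $\eta$ be a nonempty diagram with fewer than $r$ rows.
\begin{enumerate}
\item[\upshape(a)] If $\eta$ has no odd row, no sequence of rank $r$ misses $(m,\eta)$ for any $m\ge\eta_1$.
\item[\upshape(b)] If $\eta$ has exactly one odd row, every sequence of rank $r$ misses $(m,\eta)$ for at most one $m>\eta_1$. Each such $m$ is missed by some sequence of rank $r$.
\item[\upshape(c)] If $\eta$ has at least two odd rows, then for every finite set $M$ of integers $m\ge\eta_1$ some sequence of rank $r$ misses $(m,\eta)$ for all $m\in M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) and the last assertion of (b) follow from Thm.~\ref{thm:one}. Put $d=r-1$.

\smallskip\noindent
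(b) Let $\eta_j$ be the odd row and $\mu=\eta+e_j$. If $j>1$, then $\eta_{j-1}$ is even and hence larger than $\eta_j$. Thus $\mu$ is an even diagram, and $\mu\prec(m,\eta)$ for every $m>\eta_1$. Since $|\mu|-|\eta|=1$, Prop.~\ref{prop:block} gives
\[
\Phi_{m,\mu}=\Sch_\mu(C)+(m-c_j)\,T(\alpha,\beta,C)
\]
with $T$ independent of $m$. From two different values $m,m'>\eta_1$ we can eliminate $T$. All entries of $\Sch_\mu(C)$, and with them $\Delta_\mu(C)$, then lie in $\Ec_{(m,\eta)}+\Ec_{(m',\eta)}$. By Prop.~\ref{prop:equiv} and Lem.~\ref{lem:transfer}(a), the two diagrams cannot both be missing.

\smallskip\noindent
(c) Let $\Lambda=\{(m,\eta):m\in M\}$. By Prop.~\ref{prop:equiv} and Lem.~\ref{lem:transfer}(b), it suffices to show that $\Delta_\mu(C)\notin\Ec_\Lambda$ for even $\mu$. Suppose otherwise. Let $\GL_d\times\GL_d$ act through the substitutions~\eqref{eq:group} with $u=v=0$. By irreducibility, $\Ec_\Lambda$ contains the module spanned by the entries of $\Sch_\mu(C)$. Taking matrix coefficients gives an equivariant surjection
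\[
\bigoplus_{m\in M}\ \bigoplus_{\mu',\mu''\prec(m,\eta)}\Sch_{\mu'}(\R^d)\otimes\Sch_{\mu''}(\R^d)\longrightarrow\Ec_\Lambda.
\]
The left side is a sum of absolutely irreducible modules, so the surjection splits. Schur's lemma then gives real numbers $\theta_m$ such that
\begin{equation}\label{eq:combination}
\Sch_\mu(C)=\sum_{m\in M:\ \mu\prec(m,\eta)}\theta_m\Phi_{m,\mu}.
\end{equation}
In particular the sum is not empty, so $\mu$ contains $\eta$.

Compare the terms of bidegree $(0,0)$ and $(1,1)$ in $(\alpha,\beta)$ in~\eqref{eq:combination}. By Prop.~\ref{prop:block}, we obtain $\sum_m\theta_m=1$ and, with $\bar m=\sum_m\theta_mm$,
\[
\sum_{j:\ \mu_j>\eta_j}(\bar m-c_j)\,Z_j(\alpha)^\T\,\Sch_{\mu-e_j}(C)\,Z_j(\beta)=0.
\]
The spaces spanned by the entries of the matrices $\Sch_{\mu-e_j}(C)$ are linearly independent, so each summand vanishes. Taking $C=I$ and $\alpha=\beta$ with $Z_j(\alpha)\ne0$ gives $\bar m=c_j$ whenever $\mu_j>\eta_j$. Since $\mu$ is even, this holds for every odd row of $\eta$, hence for two different indices. But $c_j=\mu_j-j$ is strictly decreasing in $j$, a contradiction.
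\end{proof}

\begin{remark}[Infinitely many orders]\label{rem:infinite}
Let $\nu$ be the law of $\rho(0,0,O)$ for a Haar distributed orthogonal matrix $O$. The module $\Sch_\mu(\R^d)$ has an orthogonally invariant vector exactly when $\mu$ is even \cite[Sec.~VII.3]{Macdonald}. The corresponding sequence therefore misses $\lambda$ if and only if no even $\mu$ satisfies $\mu\prec\lambda$. For $d=1$ this is \cite[Ex.~5.3]{Zeiss}. Among diagrams with at most two rows, it misses exactly the diagrams $(j,j)$ with $j$ odd.

If $\eta$ has two \emph{equal} odd rows, the same construction misses $(m,\eta)$ for all $m$. For tails whose odd rows are distinct, such as $(3,1)$, we do not know whether $M$ in Thm.~\ref{thm:many}(c) can be infinite. The restriction $m>\eta_1$ in part (b) is needed, since Ex.~\ref{ex:value} misses both $(1,1)$ and $(2,1)$.
\end{remark}

We now return to the identities~\eqref{eq:identity}. Call $\tau\in\Sn_n$ \emph{rigid} if $n\ge5$ and $\tau\ne1$, or if $n=4$ and $\tau$ lies outside the Klein group $V_4=\{1,(12)(34),(13)(24),(14)(23)\}$.

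\begin{corollary}\label{cor:identity}
Let $r_{\max}\ge2$.
\begin{enumerate}
\item[\upshape(a)] For $r\le r_{\max}$, some sequence of rank $r$ satisfies~\eqref{eq:identity} if and only if $\sum_\tau c_\tau\tau$ annihilates $[\lambda]$ for every $\lambda$ with $n$ boxes, at most $r$ rows and even tail.
\item[\upshape(b)] The equation $S^B_\tau x_n=x_n$ implies bicompatibility if and only if $\tau$ is rigid.
\item[\upshape(c)] For $r<r_{\max}$, there is an identity~\eqref{eq:identity} satisfied exactly by the sequences of rank at most $r$ if and only if $n\ge2r+2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Thm.~\ref{thm:one} together with the criterion following~\eqref{eq:missing}.

(b) The kernel of $[n-2,2]$ is $V_4$ for $n=4$ and trivial for $n\ge5$. By (a), a rigid permutation thus excludes all ranks $r\ge2$. The only diagram with even tail is $(n)$ if $n\le3$, and the only ones are $(4)$ and $(2,2)$ if $n=4$. So for every $n$, Thm.~\ref{thm:one} provides one sequence of rank two whose term $x_n$ is invariant under all nonrigid permutations.

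(c) By Thm.~\ref{thm:one}, an identity valid for all sequences of rank $r$ annihilates every $[\lambda]$ with at most $r$ rows. To exclude rank $r+1$, it must be nonzero on some $[\lambda]$ with exactly $r+1$ rows and even tail. Such a diagram has at least $2r+2$ boxes. Conversely, for $n\ge2r+2$ the central idempotent of $(n-2r,2,\dots,2)$ has the required property.
\end{proof}

For several parties, the criterion in (b) need only be checked two parties at a time, although the conclusion is joint independence.

\begin{proposition}[Several state spaces]\label{prop:several}
Let $K_1,\dots,K_J$ be state spaces of positive dimension, and let $\Gamma\subseteq\Sn_n^J$ act by permuting the copies of each party. The following are equivalent:
\begin{enumerate}
\item[\upshape(i)] every probability measure $\nu$ on $K_1\tmax\cdots\tmax K_J$ for which $x_n=\int\rho^{\otimes n}d\nu$ is invariant under $\Gamma$ is supported on product states;
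\item[\upshape(ii)] for all $i\ne j$ there is $\gamma\in\Gamma$ such that $\gamma_j^{-1}\gamma_i$ is rigid.
\end{enumerate}
\end{proposition}

\begin{proof}
If (ii) fails for $i,j$, give these two parties the sequence of rank two from the proof of Cor.~\ref{cor:identity}(b), and give each other party a fixed state. This violates (i).

Assume (ii). The case $J=1$ is trivial, so let $J\ge2$; then $n\ge4$. Let $G$ be the group generated by $\Gamma$ and the diagonal copy of $\Sn_n$. It fixes $x_n$. For $i\ne j$, the set $\{g_i:g\in G,\ g_j=1\}$ is a normal subgroup of $\Sn_n$ containing a rigid element, and hence contains the alternating group. Choose $g^{ij}\in G$ with $i$-th entry $(234)$ and $j$-th entry $1$.

Fix $i$. Starting from the diagonal element with entries $(13)(24)$, take successive commutators with the $g^{ij}$, $j\ne i$. Each entry $j\ne i$ becomes trivial and stays trivial. The $i$-th entry stays in $V_4\setminus\{1\}$, because $(234)$ normalizes $V_4$ and commutes with none of its nontrivial elements. Conjugating by diagonal elements, we find that $G$ contains every double transposition acting on a single party.

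By induction on $J$, all marginals of $\rho$ on proper subsets of the parties are product states, $\nu$-almost everywhere. Let $\pi(\rho)$ be the product of the one-party marginals, and fix an inner product for each party. Given two-element sets $T_1,\dots,T_J\subseteq\{1,\dots,n\}$, contract in $x_n$ the two copies of party $i$ indexed by $T_i$, and apply unit effects to all other copies. The resulting number is constant on $G$-orbits of tuples $(T_i)$. By the induction hypothesis, it equals
\[
\int\langle\rho,\rho\rangle\,d\nu,\qquad\int\langle\rho,\pi(\rho)\rangle\,d\nu,\qquad\int\langle\pi(\rho),\pi(\rho)\rangle\,d\nu
\]
according as $\bigcap_iT_i$ has two, one or no elements.

The orbit of the tuple with all $T_i=\{1,2\}$ meets all three cases. Applying $(13)(24)$ to one party makes the intersection empty. Applying $g^{21}$ gives $T_1=\{1,2\}$ and $T_2=\{1,3\}$, and double transpositions on the other parties then put $1$ into every $T_i$. The three integrals are therefore equal, and $\int\lVert\rho-\pi(\rho)\rVert^2d\nu=0$.
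\end{proof}

\section{Application to the polarization hierarchy}\label{sec:hierarchy}
We can now decide completeness for every choice of the data in~\eqref{eq:sym} and~\eqref{eq:pol}.

\begin{theorem}\label{thm:hierarchy}
The hierarchy defined by $\tau\in\Sn_k\setminus\{1\}$, $l\ge2$ and $\Pi$ is complete if and only if $k\ge4$ and
\[
\Pi\text{ satisfies }\begin{cases}(\mathrm H_D)&\text{if }l\le3,\\ (\mathrm H_1)&\text{if }l\ge4.\end{cases}
\]
\end{theorem}

\begin{proof}
We begin with necessity. If $k\le3$, use Ex.~\ref{ex:value}, with its constraint multiplied by a nonzero vector of $V$. If \Hc{1} fails, then $\Pi(v\otimes v)=0$ for some $v\ne0$. The constant map $f=v$ defines an infeasible problem for which every product sequence satisfies both constraints.

Now let $l\le3$, and suppose that \Hc{1} holds but \Hc{D} fails. Then $\ker\Pi$ contains a positive semidefinite tensor of some rank $q\ge2$. Write it as $(T\otimes T)I_q$ with $T:\R^q\to V$ injective. Composing the constraint of Ex.~\ref{ex:polar} with $T$ gives an infeasible problem. The bicompatible sequence of that example satisfies~\eqref{eq:sym}, and it satisfies~\eqref{eq:pol} for $l=3$ and hence for $l=2$.

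For sufficiency, let $\omega=\lim_N\omega_N\le p^*$. We may assume $\omega<\infty$. As in the proof of \cite[Thm.~5.4]{Zeiss}, choose a minimizer at every level and, by compactness, a subsequence along which the marginals of each fixed order converge. The limits form a pair-exchangeable sequence that satisfies~\eqref{eq:sym}, \eqref{eq:pol} and $p(x_1)=\omega$. Let $\nu$ be its de Finetti measure.

If $l\le3$, applying unit effects to~\eqref{eq:pol} gives $\Pi(\int f(\rho)\otimes f(\rho)\,d\nu)=0$, and \Hc{D} implies $f(\rho)=0$ almost everywhere. If $l\ge4$, apply $\Pi(f\otimes f)$ to the third and fourth pairs and unit effects to the later ones. For any inner product on $W$ we obtain
\[
\int\bigl\lVert\Pi\bigl(f(\rho)\otimes f(\rho)\bigr)\bigr\rVert^2d\nu=0,
\]
and \Hc{1} gives the same conclusion.

For $k\ge4$, every nontrivial normal subgroup of $\Sn_k$ contains $(13)(24)$. This permutation of the $B$-copies therefore fixes $x_k$. Following the proof of \cite[Lem.~2]{PLG}, we identify $x_2$ with the marginal on $A_1,B_3,A_2,B_4$. These systems belong to four different pairs, so
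\[
x_2=\int\pi(\rho)^{\otimes2}\,d\nu(\rho).
\]
Consequently $\int\lVert f(\pi(\rho))\rVert^2d\nu=\int\lVert f(\rho)\rVert^2d\nu=0$. Almost every $\pi(\rho)$ is thus a feasible product state, and $\omega=\int p(\pi(\rho))\,d\nu\ge p^*$.
\end{proof}

\begin{remark}[Interpretation]
For $k=4$ and $\tau=(13)(24)$ the hierarchy can be complete even though, by Cor.~\ref{cor:identity}(b), its symmetry constraint does not force bicompatibility. The double transpositions in $\Sn_4$ are the only permutations with both properties. For the polarization map, the required hypothesis drops from \Hc{D} directly to \Hc{1} at $l=4$. In particular, every map admitted in~\cite{PLG} yields a convergent hierarchy once two further pairs are retained in the polarization constraint.
\end{remark}

\end{document}
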